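# Marginal Policy Gradients Are at Most Quadratically Better: Sharp Lower Bounds for Arbitrary Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian policy on a constrained action space is usually executed through a transformation $T$, such as clipping or normalization. Marginal policy gradients exploit $T$ to reduce variance, but the existing guarantee does not say how large the saving can be. We determine its limit for every $T$ that is the gradient of a convex function, a class that includes nearest-point projection onto any closed set. Suppose that returns are noisy and the parametrization is well conditioned. If the standard estimator needs $N$ samples in action dimension $d$, then every unbiased on-policy estimator needs $\Omega(\sqrt{N/d})$, and the clipped action policy gradient attains this order. The bound follows from an exact, dimension-free trade-off between the size of the gradient and the Fisher information that survives $T$. Its main ingredient is a sharp Gaussian inequality: among convex sets of a given Gaussian measure, half-spaces have the largest conditional variance. For general $T$, even a smooth one with affine fibers, we show that the saving can be unbounded.

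## 1 Introduction

Continuous control agents commonly draw an action $a\in\mathbb R^d$ from a Gaussian and execute a feasible action $T(a)$. Torques are clipped to a box, directions are normalized, and unsafe actions are projected onto a safe set. Some of the randomness in $a$ then has no effect on the environment, although it still enters the standard policy gradient estimate.

Fujita and Maeda (2018) removed this noise for boxes with the clipped action policy gradient (CAPG). Eisenach et al. (2019) did so for spheres with the angular policy gradient (APG), and placed both methods in the family of *marginal policy gradients* (MPG). Their main theorem identifies the variance saved with a conditional Fisher information. This shows that the saving is nonnegative. It leaves open whether another action set, or another estimator, could save far more.

In this paper we show that the improvement in sample cost is at most quadratic, apart from a dimension factor, and that clipping already achieves it. The reason is that a projection cannot suppress the noise without also suppressing the signal. Cauchy–Schwarz bounds the retained Fisher information below by the *square* of the gradient norm. We prove that it is bounded below by the *first power*, and we find the exact trade-off curve. No smoothness, convexity or finiteness of the action set is assumed.

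Two geometric results drive the proof. The first gives the largest variance that a Gaussian can have after conditioning on a convex set of prescribed measure. The second shows that conditioning on the gradient of a convex function never increases a Gaussian's covariance, even on fibers of probability zero. To our knowledge both are new.

### 1.1 Related Work

**Lower Bounds for Policy Gradients.** Kallus and Uehara (2020) derive semiparametric efficiency bounds for policy gradients. Our Lemma B.2 is an elementary one-step bound of that kind. What we add is a sharp estimate of how small such a bound can become as $T$ varies. Paczolay et al. (2026) and Cesani et al. (2026) prove worst-case lower bounds for policy optimization. Our bound compares estimators on each instance.

**Coarse Gaussian Data.** Barnes and Özgür (2021) bound the Fisher information of processed samples from above. For convex partitions, Fotakis et al. (2021) assume that information is preserved, and Kalavasis et al. (2026) characterize when the mean is identifiable. We give a sharp lower bound on the trace of the information.

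**Convex Truncation.** Conditioning a standard Gaussian on a convex set $C$ of positive measure leaves covariance at most $I$ (Brascamp and Lieb, 1976). Vempala (2010) and De et al. (2023) give quantitative, non-sharp improvements. For symmetric $C$, the S-inequality of Latała and Oleszkiewicz (1999) implies that slabs are extremal. For general $C$ of measure $\Phi(h)\ge 1/2$, differentiating the dilation inequality of Landau and Shepp (1970) bounds the conditional second moment by $d-h\phi(h)/\Phi(h)$. This gives no variance reduction at measure $1/2$. Theorem 4.4 implies that second-moment bound and is sharp for the variance at every measure.

**Heat Flow and Transport.** Our proof of Theorem 4.4 combines the computation of Li and Yau (1986) for $\Delta\log u$ with the substitution $\Phi^{-1}(u)$ used by Bakry and Ledoux (1996) and Borell (2003). Caravenna and Daneri (2010) prove that conditional measures on the faces of a convex function are absolutely continuous. We bound their covariance by adapting the derivation of Talagrand's inequality from displacement convexity (Otto and Villani, 2000).

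## 2 Preliminaries

**Notation and Setup.** Let $\gamma=\mathcal N(0,I_d)$, and let $\phi,\Phi$ be the standard normal density and distribution function. The variance of a vector is the trace of its covariance. A state $s$ is drawn from the normalized occupancy measure $\rho$, and the objective $\eta$ is scaled accordingly. The sampled and executed actions are
$$a=m_\theta(s)+\Sigma^{1/2}z,\qquad b=T(a),$$
where $z\sim\gamma$ is independent of $s$ and $\Sigma\succ0$ is fixed. The agent observes a return estimate $R$. Its law given $(s,a)$ depends only on $(s,b)$, and its conditional mean is the action value $q(s,b)$.

**The Two Estimators.** Define
$$M_s=\Sigma^{-1/2}\,\partial m_\theta(s)/\partial\theta,\qquad c=\mathbb E[z\mid s,b],\qquad V=\operatorname{Cov}(z\mid s,b).$$
Shifting the mean by $\Sigma^{1/2}y$ multiplies the law of $b$ by $\mathbb E[e^{\langle y,z\rangle-\|y\|^2/2}\mid s,b]$. The marginal score is therefore $M_s^\top c$. The standard and marginal estimators are
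$$g_1=R\,M_s^\top z,\qquad g_2=R\,M_s^\top c .$$
Both have mean $\nabla\eta$, and the guarantee of Eisenach et al. (2019) takes the form
$$\operatorname{Var}(g_1)-\operatorname{Var}(g_2)=\mathbb E\big[R^2\operatorname{tr}(M_s^\top VM_s)\big].\tag{1}$$
The *retained information* at $s$ is
$$\mathcal I_s=\mathbb E[\|c\|^2\mid s]=\mathbb E[d-\operatorname{tr}V\mid s].\tag{2}$$

**Definition 2.1 (Unbiased Estimators and Cost).** Let $\hat g$ be a function of $n$ independent copies of $(s,a,R)$. We call it *unbiased* if its mean is $\mathbb E[RM_s^\top z]$ for every conditional law of $R$ given $(s,b)$ with bounded second moment, the law of $(s,a)$ being fixed. Its *cost* is
$$N(\hat g)=n\operatorname{Var}(\hat g)/\|\nabla\eta\|^2 .$$

Averaging copies of $\hat g$ over $k$ samples in total gives relative mean squared error $N(\hat g)/k$. The definition permits any baseline or control variate, including one built from an exact critic.

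**One-Dimensional Profiles.** Set
$$\lambda(h)=\frac{\phi(h)}{\Phi(h)},\qquad \delta(h)=\lambda(h)(\lambda(h)+h),\qquad J(h)=\frac{\phi(h)^2}{\Phi(h)\Phi(-h)},$$
with limiting values $\delta(-\infty)=1$ and $\delta(\infty)=J(\infty)=0$. A standard normal variable conditioned to be at most $h$ has mean $-\lambda(h)$ and variance $1-\delta(h)$.

## 3 Thresholded Actions

We begin with the example that turns out to be extremal. There is one state, $a\sim\mathcal N(\theta,I_d)$ with $\theta=-he_1$ and $h\ge0$, and $T(a)=e_1\mathbf 1\{a_1>0\}$. Let $q=b_1$ and $R=q\pm\tau$, with an independent fair sign and $0<\tau\le1$.

Here $c=-\lambda(h)e_1$ with probability $\Phi(h)$, and $c=\lambda(-h)e_1$ otherwise. Hence
$$\|\nabla\eta\|=\phi(h),\qquad \mathcal I_s=J(h).$$
With the baseline $\Phi(h)$, the product $(q-\Phi(h))c$ is the constant $\phi(h)e_1$. The marginal estimator $(R-\Phi(h))c$ therefore has variance exactly $\tau^2J(h)$, while $\tau^2d\le\operatorname{Var}(g_1)\le2d$.

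For fixed $d$ and $\tau$, the two costs are $e^{(1+o(1))h^2/2}$ and $e^{(1+o(1))h^2}$ as $h\to\infty$. Marginalization takes a square root of the cost. We now show that no other action set allows more.

## 4 Lower Bounds for Marginal Policy Gradient Estimators

### 4.1 Setup and Regularity Conditions

**Condition 4.1.** $T$ is measurable, grows at most linearly, and equals $\nabla\varphi$ almost everywhere for some convex $\varphi:\mathbb R^d\to\mathbb R$.

**Condition 4.2.** $0\le q\le1$ and $0<\tau^2\le\operatorname{Var}(R\mid s,b)\le1$.

**Condition 4.3.** $\ell^2I\preceq M_sM_s^\top\preceq L^2I$ for all $s$, where $\ell>0$.

Every measurable nearest-point map onto a nonempty closed set $\mathcal B$ satisfies Condition 4.1. Indeed, a point of $\mathcal B$ nearest to $a$ is a subgradient at $a$ of
$$\varphi(a)=\sup_{b\in\mathcal B}\big(\langle a,b\rangle-\|b\|^2/2\big).$$
The condition also covers $\arg\max_{b\in\mathcal B}\langle a,b\rangle$ for compact $\mathcal B$, and bounded coordinatewise nondecreasing maps. When $\Sigma=\sigma^2I$, a trainable output bias gives $\ell=1/\sigma$ in Condition 4.3.

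### 4.2 Limits on Variance Reduction

The first two results bound the covariance $V$ appearing in (1). All four theorems below are proved in Appendix B.

**Theorem 4.4 (Half-Spaces Maximize Conditional Variance).** If $C\subset\mathbb R^d$ is convex and $\gamma(C)=\Phi(h)\in(0,1)$, then
$$\operatorname{tr}\operatorname{Cov}(z\mid z\in C)\le d-\delta(h).$$
Equality holds if and only if $C$ is a half-space up to a null set.

**Theorem 4.5 (Variance on a Fiber).** Assume Condition 4.1, fix $s$, and let $p_s(b)=\mathbb P(T(a)=b\mid s)$. Almost surely,
$$V\preceq I\qquad\text{and}\qquad \operatorname{tr}V\le d-\delta\big(\Phi^{-1}(p_s(b))\big).$$

Averaging over the fibers gives the trade-off between information and signal.

**Theorem 4.6 (Retained Information).** Assume Condition 4.1 and fix $s$.

1. Define $h_s\in[0,\infty]$ by $\Phi(h_s)=\max\{1/2,\max_bp_s(b)\}$. Then
$$J(h_s)\le\mathcal I_s\le6d\,J(h_s).$$
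2. If $0\le q\le1$, then $\|\mathbb E[qz\mid s]\|=\phi(h)$ for some $h\in[0,\infty]$, and
$$\mathcal I_s\ \ge\ J(h)\ \ge\ \sqrt{8/\pi}\;\|\mathbb E[qz\mid s]\| .$$

By Section 3, the lower bounds $J(h_s)$ and $J(h)$ are attained at every finite value of their arguments, in every dimension. Part 1 also locates the source of large savings. Unless a single action is executed more than half the time, $\mathcal I_s\ge J(0)=2/\pi$.

**Theorem 4.7 (Quadratic Barrier).** Assume Conditions 4.1–4.3 and $\nabla\eta\neq0$. Every unbiased estimator $\hat g$ satisfies
$$n\operatorname{Var}(\hat g)\ \ge\ \tau^2\ell^2\,\mathbb E_\rho[\mathcal I_s]\ \ge\ \sqrt{\frac8\pi}\,\frac{\tau^2\ell^2}{L}\,\|\nabla\eta\|.\tag{3}$$
Consequently,
$$N(\hat g)\ \ge\ \frac{2\tau^2}{\sqrt\pi}\Big(\frac\ell L\Big)^2\sqrt{\frac{N(g_1)}d}.\tag{4}$$

Both inequalities in (3) are equalities for the estimator of Section 3 at $h=0$.

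### 4.3 Examples

#### Clipped Action Policy Gradient

Clipping is projection onto a box, so Theorem 4.7 applies to it for any $\Sigma$. It matches (4) in both $N(g_1)$ and $d$. The construction is in Appendix C.1.

**Proposition 4.8.** For every $d$ there are two-state contextual bandits with $T=\operatorname{clip}(\cdot,0,1)$ and $\tau=\ell=L=1$ for which $N(g_1)$ is arbitrarily large and $N(g_2)\le6\sqrt{N(g_1)/d}$.

#### Angular Policy Gradient

The fibers of $T(a)=a/\|a\|$ are rays. Thus $V$ has rank at most one, and Theorem 4.5 gives $\operatorname{tr}V\le1$. Substituting in (1) and (2) proves the following.

**Corollary 4.9.** For APG under Condition 4.3, $\operatorname{Var}(g_1)-\operatorname{Var}(g_2)\le L^2\mathbb E[R^2]$. If also $\ell=L$ and $\mathbb E[R^2\mid s,b]$ does not depend on $b$, then
$$\mathbb E\|g_2\|^2\ge(1-1/d)\,\mathbb E\|g_1\|^2 .$$

For $d=2$ this idealized limit is $1/2$, close to the variance ratio that Eisenach et al. (2019) measured on their navigation task.

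### 4.4 Discussion

Neither Condition 4.2 nor Condition 4.3 can simply be dropped. With $\tau=0$, the estimator of Section 3 has variance zero. If instead $d=2$ and the mean in that example is $(\varepsilon\theta_1,\theta_2)$, then at $\theta=0$ the cost $N(g_2)$ is independent of $\varepsilon$, while $N(g_1)\ge2\pi\tau^2/\varepsilon^2$.

Learning the exploration scale does not avoid the bound. Let $\Sigma=e^{2\omega}\Sigma_0$ for an additional parameter $\omega$. Its marginal score is $\|c\|^2-(d-\operatorname{tr}V)$. By Theorem 4.5 and (2), both terms are nonnegative with conditional mean $\mathcal I_s$, so $|\partial_\omega\eta|\le\mathbb E_\rho[\mathcal I_s]$. Hence (3) holds for the full gradient with $L$ replaced by $L+\sqrt{8/\pi}$.

## 5 Other Transformations and Discussion

### 5.1 Unbounded Speed-Ups

Without Condition 4.1, the cost $N(g_2)$ can stay bounded while $N(g_1)$ diverges. Appendix C.2 verifies the following examples.

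**Proposition 5.1.** For each family below there are bandits satisfying Conditions 4.2 and 4.3, with $\tau=1$ and $\ell=L$, for which $N(g_2)=O(1)$ and $N(g_1)\to\infty$.

1. $T(a)=a\bmod2\pi$ with $a\sim\mathcal N(\theta,\sigma^2)$, as $\sigma\to\infty$.
2. $T(x,y)=x(\varepsilon+y)^{-1}$ with $(x,y)\sim\mathcal N(\theta,I_7)$, as $\varepsilon\downarrow0$. Here $x$ is a quaternion and $y$ is a purely imaginary quaternion.

The first map is the angle representation that Eisenach et al. (2019) use as a baseline. The second is a Hopf-type fibration by skew affine subspaces (see Ovsienko and Tabachnikov, 2013). It is smooth and all its fibers are convex, so convexity of the fibers cannot replace Condition 4.1.

### 5.2 Discussion

For projected Gaussian policies, marginalization can remove a dimension factor and take a square root of the remaining cost. No choice of action set or unbiased estimator does better. These results concern gradient estimation at a fixed policy from independent on-policy samples. They do not address biased estimators, methods that exploit the Markov structure across time steps, or the length of a whole training run. Whether a similar barrier holds for other log-concave sampling distributions remains open.

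## A Additional Preliminaries

### A.1 Gaussian Facts

The two lemmas here are classical. For the first, see Sampford (1953).

**Lemma A.1.** The function $\delta$ takes values in $(0,1)$, is strictly decreasing, and satisfies
$$\delta''+(2\lambda+h)\delta'=-2\delta(1-\delta).\tag{5}$$
The function $J$ decreases on $[0,\infty)$, and
$$J(h)=\Phi(h)\delta(h)+\Phi(-h)\delta(-h)=\phi(h)\big(\lambda(h)+\lambda(-h)\big)\ge\sqrt{8/\pi}\,\phi(h).\tag{6}$$

*Proof.* For a standard normal $\xi$, both $\lambda+h=\mathbb E[h-\xi\mid\xi\le h]$ and $1-\delta=\operatorname{Var}(\xi\mid\xi\le h)$ are positive. Differentiation gives $\lambda'=-\delta$, then $\delta'=\lambda-(2\lambda+h)\delta$, and then (5).

By (5), $\delta'\exp\int(2\lambda+h)$ is strictly decreasing. If $\delta'(h_0)\ge0$, then $\delta$ increases on $(-\infty,h_0)$. This contradicts $\delta(h_0)<1=\delta(-\infty)$.

Since $J(h)=\lambda(h)\lambda(-h)$, we have $(\log J)'(h)=\int_{-h}^h(\delta-1)\le0$ for $h\ge0$. The identities in (6) follow by substitution. The inequality holds because $\lambda$ is convex and $2\lambda(0)=\sqrt{8/\pi}$. ∎

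**Lemma A.2.** Let $A$ be measurable with $\gamma(A)=\Phi(h)\in(0,1)$. Then:

- (a) $\gamma(A-y)\le\Phi(h+\|y\|)$ for all $y$.
- (b) $\|\mathbb E[z\mathbf 1_A]\|\le\phi(h)$, with equality only if $A$ is a half-space up to a null set.

*Proof.* Part (a) is the Neyman–Pearson lemma for $\mathcal N(y,I)$ against $\gamma$. For (b), let $\xi=\langle e,z\rangle$ with $\|e\|=1$. Then $\mathbb E[(\xi+h)\mathbf 1_A]\le\mathbb E(\xi+h)_+=\phi(h)+h\Phi(h)$. Equality requires $A=\{\xi>-h\}$ almost everywhere. ∎

### A.2 Transport Theorems

All measures in this subsection have finite second moments. A coupling $(B,X)$ is *optimal* if it maximizes $\mathbb E\langle B,X\rangle$ given the marginals.

**Proposition A.3 (Brenier, 1991).** If $B$ has a density, then the optimal coupling with any target law is unique and has the form $X=\nabla\psi(B)$ with $\psi$ convex. Conversely, every coupling of this form is optimal.

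**Proposition A.4 (Ambrosio et al., 2005, Proposition 9.3.9).** Write $\operatorname{Ent}(X)=\int f\log f$ when $X$ has density $f$. Suppose $B,X,Y$ have densities with finite $\operatorname{Ent}$, and $(B,X)$ and $(B,Y)$ are optimal. Then for $r\in[0,1]$,
$$\operatorname{Ent}((1-r)X+rY)\le(1-r)\operatorname{Ent}(X)+r\operatorname{Ent}(Y).$$

## B Theory

### B.1 Proof of Theorem 4.4

We compare the two sides of the inequality along the heat flow.

**Step 1: a differential inequality.** Let $u(t,x)\in(0,1)$ be a smooth solution of $\partial_tu=\frac12\Delta u$ that is log-concave in $x$. In this proof $h$ denotes the function $\Phi^{-1}(u)$. Define
$$f=\log u,\qquad Q=-t\Delta f,\qquad D=\delta(h),\qquad \kappa=t\|\nabla h\|^2,$$
and let $\mathcal L=\partial_t-\frac12\Delta-\langle\nabla f,\nabla\rangle$. For any smooth $w$ we have $(\partial_t-\frac12\Delta)(uw)=u\,\mathcal Lw$.

Applying $\Delta$ to $\partial_tf=\frac12\Delta f+\frac12\|\nabla f\|^2$ gives $\mathcal L\Delta f=\|\nabla^2f\|_F^2$. The matrix $-t\nabla^2f$ is positive semidefinite with trace $Q$. Hence $Q\ge0$ and
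$$t\,\mathcal LQ=Q-\|t\nabla^2f\|_F^2\ge Q(1-Q).$$

From $u=\Phi(h)$ we get $(\partial_t-\frac12\Delta)h=-\frac12h\|\nabla h\|^2$ and $\nabla f=\lambda(h)\nabla h$. The chain rule and (5) give
$$t\,\mathcal LD=-\tfrac\kappa2\big(\delta''+(2\lambda+h)\delta'\big)=\kappa D(1-D).$$
Thus $w=D-Q$ satisfies
$$t\,\mathcal Lw\le(1-D-Q)\,w-(1-\kappa)D(1-D).\tag{7}$$

**Step 2: initial data.** First let $C=\{H\ge0\}$ be a polyhedron, where $H(x)=\min_{i\le k}(\beta_i-\langle n_i,x\rangle)$ and $\|n_i\|=1$. Fix $\varepsilon\in(0,1)$ and start the heat flow at time $\varepsilon$ from $\Phi(H/\sqrt\varepsilon)$. With an independent standard normal $\xi$, the solution is
$$u(t,x)=\mathbb P\big(H(x+\sqrt{t-\varepsilon}\,z)+\sqrt\varepsilon\,\xi\ge0\big).$$
The initial function is log-concave because $H$ is concave. Gaussian convolution preserves log-concavity (Prékopa, 1973), so Step 1 applies for $t>\varepsilon$.

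We claim that $\kappa\le1$. Suppose $(z,\xi)$ lies in the event defining $u(t,x+y)$. Since $H$ is 1-Lipschitz, the point
$$(z,\xi)+\big(\sqrt{t-\varepsilon}\,y/t,\ \sqrt\varepsilon\,\|y\|/t\big)$$
lies in the event defining $u(t,x)$. This shift has length $\|y\|/\sqrt t$. Lemma A.2(a) in $\mathbb R^{d+1}$ gives $h(t,x+y)\le h(t,x)+\|y\|/\sqrt t$, which proves the claim.

Near almost every $x$, the function $H$ is affine with unit gradient. At such a point, $u$ and its first two spatial derivatives converge as $t\downarrow\varepsilon$ to those of $\Phi(H/\sqrt\varepsilon)$. For that function $Q=D$, because $(\log\Phi)''=-\delta$. Therefore
$$\lim_{t\downarrow\varepsilon}w(t,x)=0\quad\text{for almost every }x.\tag{8}$$

**Step 3: comparison.** Put $v=uw/t$. Where $v>0$, inequality (7) gives $t\mathcal Lw\le w$, so $(\partial_t-\frac12\Delta)v\le0$. It follows that $v_+^3$ is a $C^2$ subsolution of the heat equation for $t>\varepsilon$. It is bounded by $\varepsilon^{-3}$, since $w\le1$.

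Let $W$ be a standard Brownian motion and $\varepsilon<t<1$. By Itô's formula, $v_+^3(1-r,W_r)$ is a bounded submartingale for $0\le r\le1-t$. Hence
$$v_+^3(1,0)\le\int v_+^3(t,x)\,\frac{e^{-\|x\|^2/(2(1-t))}}{(2\pi(1-t))^{d/2}}\,dx.$$
By (8) and dominated convergence, the right side tends to zero as $t\downarrow\varepsilon$. So $Q(1,0)\ge D(1,0)$.

As $\varepsilon\downarrow0$, we have $\Phi(H/\sqrt\varepsilon)\to\mathbf 1_C$ almost everywhere. Thus $u(1,x)$ converges to $\gamma(C-x)$, together with its spatial derivatives. Differentiating under the integral gives
$$-\Delta_x\log\gamma(C-x)\big|_{x=0}=d-\operatorname{tr}\operatorname{Cov}(z\mid z\in C).$$
This proves the inequality for polyhedra. A general $C$ has a null boundary, and its closure is a decreasing intersection of polyhedra. Dominated convergence extends the inequality to $C$.

**Step 4: equality.** Half-spaces give equality by the definition of $\delta$. Conversely, suppose $C$ gives equality, and apply Step 1 to $u(t,x)=\gamma((C-x)/\sqrt t)$. The inequality just proved says that $w\le0$ for all $t>0$ and all $x$. By assumption $w(1,0)=0$, so $\mathcal Lw\ge0$ at this interior maximum.

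Now (7) forces $\kappa(1,0)\ge1$. Since $\nabla u(1,0)=\mathbb E[z\mathbf 1_C]$, this means $\|\mathbb E[z\mathbf 1_C]\|\ge\phi(h(1,0))$. By Lemma A.2(b), $C$ is a half-space up to a null set. ∎

### B.2 Proof of Theorem 4.5

Fix $s$. The map $S(z)=\Sigma^{1/2}T(m_\theta(s)+\Sigma^{1/2}z)$ is almost everywhere the gradient of the convex function $\tilde\varphi(z)=\varphi(m_\theta(s)+\Sigma^{1/2}z)$. It differs from $b$ by an invertible linear map, so we relabel $b=S(z)$. Its law $\nu$ has a finite second moment. Write $c(b)=\mathbb E[z\mid b]$.

**Lemma B.1.** Let $\mu$ have a bounded density with respect to $\gamma$, and suppose $S_*\mu=\nu$. Let $c_\mu(b)$ be the conditional mean given $S=b$ under $\mu$. Then
$$\int\|c_\mu-c\|^2\,d\nu\le2\,\mathrm{KL}(\mu\,\|\,\gamma).$$

*Proof.* Let $B_k\sim\nu*\mathcal N(0,I/k)$. This law has a bounded density and a finite second moment, hence finite $\operatorname{Ent}$. By Proposition A.3, there are $X_k\sim\gamma$ and $Y_k\sim\mu$, both optimally coupled to $B_k$. Let $\mu_r$ be the law of $(1-r)X_k+rY_k$.

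Relative entropy with respect to $\gamma$ equals $\operatorname{Ent}$ plus half the second moment, up to a constant. Proposition A.4 therefore gives
$$0\le\mathrm{KL}(\mu_r\|\gamma)\le r\,\mathrm{KL}(\mu\|\gamma)-\tfrac12r(1-r)\,\mathbb E\|X_k-Y_k\|^2 .$$
Dividing by $r$ and letting $r\downarrow0$ yields $\mathbb E\|X_k-Y_k\|^2\le2\,\mathrm{KL}(\mu\|\gamma)$.

The triples $(B_k,X_k,Y_k)$ have uniformly integrable squared norms. Along a subsequence they converge in law, and in second moments, to some $(B,X,Y)$ with marginals $\nu,\gamma,\mu$.

For an independent $z'\sim\gamma$, the pair $(S(z)+z'/\sqrt k,\,z)$ has the same marginals as $(B_k,X_k)$. Hence $\mathbb E\langle B_k,X_k\rangle\ge\mathbb E\langle S(z),z\rangle$, and the same holds for $(B,X)$. By Proposition A.3, $(z,S(z))$ is the unique optimal coupling of $\gamma$ and $\nu$. So $B=S(X)$ almost surely. The same argument with $\mu$ in place of $\gamma$ gives $B=S(Y)$.

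Consequently $\mathbb E[Y-X\mid B]=c_\mu(B)-c(B)$, and Jensen's inequality finishes the proof. ∎

Let $\chi(z)$ be bounded with $\mathbb E[\chi\mid b]=0$, and take $d\mu=(1+\varepsilon\chi)\,d\gamma$ for small $\varepsilon$. Then $S_*\mu=\nu$, and
$$c_\mu-c=\varepsilon\,\mathbb E[\chi z\mid b],\qquad \mathrm{KL}(\mu\|\gamma)=\tfrac12\varepsilon^2\mathbb E\chi^2+O(\varepsilon^3).$$
Letting $\varepsilon\to0$ in Lemma B.1 gives $\mathbb E\|\mathbb E[\chi z\mid b]\|^2\le\mathbb E\chi^2$. We may multiply $\chi$ by the indicator of any event determined by $b$, so
$$\|\mathbb E[\chi z\mid b]\|^2\le\mathbb E[\chi^2\mid b]\quad\text{almost surely}.$$

For $e\in\mathbb Q^d$, apply this to $\operatorname{clip}(\langle e,z\rangle,-k,k)$ minus its conditional mean, and let $k\to\infty$. Conditional dominated convergence gives $\|Ve\|^2\le e^\top Ve$. Thus $V^2\preceq V$ almost surely, which means $V\preceq I$.

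For the trace bound, let $F_b=\{z:b\in\partial\tilde\varphi(z)\}$. This is the set of minimizers of $\tilde\varphi-\langle b,\cdot\rangle$, so it is closed and convex. It agrees with $\{S=b\}$ outside a null set that does not depend on $b$. Hence $\gamma(F_b)=p_s(b)$, and $F_b$ carries the conditional law of $z$ for almost every $b$.

- If $0<p_s(b)<1$, the bound is Theorem 4.4.
- If $p_s(b)=0$, the convex set $F_b$ lies in a hyperplane. Then $V$ is singular, and $V\preceq I$ gives $\operatorname{tr}V\le d-1$.
- If $p_s(b)=1$, the bound reads $\operatorname{tr}V\le d$. ∎

### B.3 Proof of Theorem 4.6

All expectations are conditional on $s$. If $h_s=\infty$, then $b$ is constant, $c=0$, and both parts are immediate. Assume $h_s<\infty$.

**Part 1.** By (2) and Theorem 4.5,
$$\mathcal I_s\ge\mathbb E\,\delta\big(\Phi^{-1}(p_s(b))\big).$$
If $h_s=0$, every $p_s(b)$ is at most $1/2$. Then $J(0)=\delta(0)\le\mathcal I_s\le d\le6dJ(0)$.

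If $h_s>0$, one fiber $C$ has mass $p=\Phi(h_s)$, and every other fiber has mass at most $\Phi(-h_s)$. Since $\delta$ decreases, (6) gives
$$\mathcal I_s\ge\Phi(h_s)\delta(h_s)+\Phi(-h_s)\delta(-h_s)=J(h_s).$$

For the upper bound, note that $\mathbb E[z_j\mathbf 1_C]=-\mathbb E[z_j\mathbf 1_{C^c}]$. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb Ec_j^2\le\frac{(\mathbb E[z_j\mathbf 1_{C^c}])^2}{p}+\mathbb E[z_j^2\mathbf 1_{C^c}]\le\frac{\mathbb E[z_j^2\mathbf 1_{C^c}]}p .$$
Because $\gamma(C^c)\le\mathbb P(|z_j|>h_s)$, the last numerator is at most
$$\mathbb E[z_j^2\mathbf 1\{|z_j|>h_s\}]=2h_s\phi(h_s)+2\Phi(-h_s).$$
Now $pJ(h_s)=\phi(h_s)\lambda(-h_s)=\Phi(-h_s)\lambda(-h_s)^2$, and $\lambda(-h_s)\ge\max\{h_s,\sqrt{2/\pi}\}$. So $\mathbb Ec_j^2\le(2+\pi)J(h_s)$, and we sum over $j$.

**Part 2.** We claim that $\|\mathbb E[z\mathbf 1_A]\|\le\phi(h_s)$ for every event $A$ determined by $b$. For $h_s=0$ this follows from Lemma A.2(b). For $h_s>0$, one of $A$ and $A^c$ misses $C$ and so has mass at most $\Phi(-h_s)$. Applying Lemma A.2(b) to that event proves the claim.

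Writing $q=\int_0^1\mathbf 1\{q>r\}\,dr$ gives $\|\mathbb E[qz]\|\le\phi(h_s)$. Hence $\|\mathbb E[qz]\|=\phi(h)$ for some $h\ge h_s$. Part 1 and Lemma A.1 yield
$$\mathcal I_s\ge J(h_s)\ge J(h)\ge\sqrt{8/\pi}\,\phi(h).\qquad∎$$

### B.4 Proof of Theorem 4.7

**Lemma B.2 (Cramér–Rao Bound).** Under Conditions 4.2 and 4.3, every unbiased $\hat g$ satisfies
$$n\operatorname{Var}(\hat g)\ge\mathbb E\big[(R-q)^2\|M_s^\top c\|^2\big].$$

*Proof.* Assume $\operatorname{Var}(\hat g)<\infty$. Let $\chi(s,b,R)$ be bounded with $\mathbb E[\chi\mid s,b]=0$, and let $\chi_i$ be its value on sample $i$. Reweighting a sample by $1+\varepsilon\chi$ changes only the conditional law of $R$ given $(s,b)$. Unbiasedness therefore gives, for small $|\varepsilon|$,
$$\mathbb E\Big[\hat g\prod_{i=1}^n(1+\varepsilon\chi_i)\Big]=\mathbb E\big[(1+\varepsilon\chi)RM_s^\top c\big].$$
Put $U=(R-q)M_s^\top c$. Comparing coefficients of $\varepsilon$ gives $\mathbb E[\hat g\sum_i\chi_i]=\mathbb E[\chi U]$. By Cauchy–Schwarz, each coordinate satisfies
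$$n\operatorname{Var}(\hat g_j)\,\mathbb E\chi^2\ge(\mathbb E[\chi U_j])^2 .$$
Truncating and conditionally recentering $U_j$ produces admissible $\chi$ that converge to $U_j$ in $L^2$. Thus $n\operatorname{Var}(\hat g_j)\ge\mathbb EU_j^2$, and we sum over $j$. ∎

The first inequality in (3) follows from Lemma B.2 and Conditions 4.2 and 4.3. The second follows from Theorem 4.6, since
$$\|\nabla\eta\|\le L\,\mathbb E_\rho\|\mathbb E[qz\mid s]\|\le L\sqrt{\pi/8}\;\mathbb E_\rho[\mathcal I_s].$$
Finally, $\mathbb E[R^2\mid s,a]\le2$ gives $\operatorname{Var}(g_1)\le2L^2d$, so $1/\|\nabla\eta\|\ge\sqrt{N(g_1)/(2L^2d)}$. Dividing (3) by $\|\nabla\eta\|^2$ proves (4). ∎

## C Details for the Examples

Throughout, gradients are taken at $\theta=0$, and $R=q\pm1$ with an independent fair sign. In particular,
$$\operatorname{Var}(g_1)\ge\mathbb E\|M_s^\top z\|^2,\qquad \operatorname{Var}(g_2)\le2\,\mathbb E\|M_s^\top c\|^2 .$$

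### C.1 Proof of Proposition 4.8

Let $\Sigma=I$, $q=\mathbf 1\{b_1>0\}$ and $m_\theta(s)=s+\theta$. The state is $(0,-K,\dots,-K)$ with probability $\varepsilon$, and $(-K,\dots,-K)$ otherwise. Then
$$\|\nabla\eta\|=\varepsilon\phi(0)+(1-\varepsilon)\phi(K).$$

Given $s$, the coordinates are independent. By Theorem 4.6 in dimension one, a coordinate with mean $-K$ contributes at most $6J(K)$ to $\mathcal I_s$. A coordinate with mean $0$ contributes at most $1$. Hence $\operatorname{Var}(g_2)\le2\varepsilon+12dJ(K)$, while $\operatorname{Var}(g_1)\ge d$. As $K\to\infty$,
$$\limsup N(g_2)\le4\pi/\varepsilon,\qquad \liminf N(g_1)\ge2\pi d/\varepsilon^2 .$$
Since $4\pi<6\sqrt{2\pi}$, it suffices to take $\varepsilon$ small and then $K$ large. ∎

### C.2 Proof of Proposition 5.1

**Wrapped angles.** Take $q=(1+\sin b)/2$, so that $\nabla\eta=\frac12e^{-\sigma^2/2}$. The density of $b$ is
$$\frac1{2\pi}\Big(1+2\sum_{k\ge1}e^{-k^2\sigma^2/2}\cos k(b-\theta)\Big).$$
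Its score is $O(e^{-\sigma^2/2})$ uniformly in $b$ as $\sigma\to\infty$, so $N(g_2)=O(1)$. On the other hand, $\operatorname{Var}(g_1)\ge\sigma^{-2}$ gives $N(g_1)\ge4e^{\sigma^2}/\sigma^2$.

**Skew fibers.** Let $0<\varepsilon\le1$. The fiber over $b$ is the affine space $\{x=b(\varepsilon+y)\}$. Multiplication by a nonzero quaternion is a similarity of $\mathbb R^4$, so
$$b\mid y\ \sim\ \mathcal N\big(0,\ I_4/(\varepsilon^2+\|y\|^2)\big).$$
The law of $(b,y)$ is thus invariant under $y\mapsto-y$. Hence $\mathbb E[y\mid b]=0$ and $c=(\varepsilon b,0)$. Since $\mathbb E\|y\|^{-2}=1$ in $\mathbb R^3$, we obtain $\mathbb E\|c\|^2\le4\varepsilon^2$.

Take $q=\mathbf 1\{\operatorname{Re}b>0\}$. Cauchy–Schwarz gives $\|\nabla\eta\|\le2\varepsilon$, and Jensen's inequality gives
$$\|\nabla\eta\|\ge\varepsilon\,\mathbb E(\operatorname{Re}b)_+=\varepsilon\phi(0)\,\mathbb E(\varepsilon^2+\|y\|^2)^{-1/2}\ge\varepsilon\phi(0)/2 .$$
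Therefore $N(g_2)\le64\pi$ and $N(g_1)\ge7/(4\varepsilon^2)$. ∎
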